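\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbb{E}_{\omega}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks
\title{Near-Optimal Oracle Complexity of\\ Distributionally Robust Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a distributionally robust Nash game, each of $n$ players minimizes a nonsmooth convex cost against the worst weighting of $m$ scenarios in an ambiguity set. Alizadeh, Farsi and Jalilzadeh solve the associated monotone Variational Inequality (VI) with $\cO(\epsilon^{-2}\log^2(1/\epsilon))$ oracle calls, where the hidden constant grows polynomially with $m$. We show that $m$ need not multiply $\epsilon^{-2}$. If the operator is monotone for all scenario weights, a descent-ascent method with predicted costs reaches expected gap $\epsilon$ with $\cO(\epsilon^{-2}+m(\epsilon^{-1}\log m)^{2/3})$ scenario evaluations per player, for arbitrary convex ambiguity sets. A lower bound matches the first term up to a constant and the second up to $\log^{2/3}m$. Restarted runs converge almost surely.
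\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Agents who compete in a market or a network usually know their costs only through data. If player $i$ trusts a distribution for its uncertain parameter $\xi_i$, the game is a Stochastic Nash Equilibrium problem,
\begin{equation}\tag{SNE}
\min_{x_i\in K_i}\E[f_i(x_i,x_{-i},\xi_i)],\qquad i=1,\dots,n,
\end{equation}
with own strategy $x_i\in K_i\subseteq\mathbb R^{n_i}$ and rival strategies $x_{-i}$. A player who has only scenarios $\xi_{i1},\dots,\xi_{im}$ may instead guard against every weighting in a subset $P_i$ of the probability simplex $\Delta\subseteq\mathbb R^m$. With $f_{ij}(x)\triangleq f_i(x_i,x_{-i},\xi_{ij})$, this gives the \emph{distributionally robust Nash equilibrium} problem
\begin{equation}\label{DRNE}\tag{DRNE}
\min_{x_i\in K_i}\ \max_{p_i\in P_i}\ \sum_{j=1}^m p_{ij}f_{ij}(x_i,x_{-i}),\qquad i=1,\dots,n.
\end{equation}

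Alizadeh, Farsi and Jalilzadeh \cite{AFJ} write \eqref{DRNE} as a VI and apply mini-batch gradient descent-ascent. Their main theorem bounds the expected gap after $T$ iterations by $\cO(\log T/\sqrt T)$. Mini-batches are meant to handle large $m$. However, the constant in this bound contains the second moment of the dual estimator, which is of order $m^2/b$ for batch size $b$ and costs of order one. The resulting bound on scenario evaluations is therefore at least of order $m\epsilon^{-2}\log^2(1/\epsilon)$.

\medskip\noindent\textbf{Contributions.} We keep the gap function of \cite{AFJ} and count evaluations of single scenarios. Let $S$ be the sum over players of the Lipschitz constant times the diameter of the strategy set.
\begin{enumerate}
\item If the VI operator is monotone for all scenario weights, our method reaches expected gap $\epsilon$ with an expected number of evaluations, averaged over players, of
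\[
\cO\big((S/\epsilon)^2+m\,(S\log m/\epsilon)^{2/3}\big).
\]
The constant is absolute, and the $P_i$ are arbitrary convex compact sets. If the operator is monotone only for weights in the $P_i$, the second term becomes $m\sqrt{\log m}\,S/\epsilon$ (Theorem~\ref{th:rate}).
\item Every randomized method needs $\Omega((S/\epsilon)^2+m(S/\epsilon)^{2/3})$ evaluations per player, for every $n$ (Theorem~\ref{th:lower}).
\item Restarted runs approach the solution set almost surely. With a vanishing regularizer, the strategies converge to a single equilibrium (Theorem~\ref{th:as}).
\end{enumerate}
After the review below, Section~\ref{sec:vi} recalls the VI and Section~\ref{sec:pre} lists the assumptions. Section~\ref{sec:alg} contains the method and the theorems, and Section~\ref{sec:example} applies them to risk-averse games.

\subsection{Related Works}
Stochastic mirror descent and mirror-prox solve bounded monotone VIs in $\cO(\epsilon^{-2})$ iterations \cite{NJLS,JNT}. So the factor $\log^2(1/\epsilon)$ of \cite{AFJ} is already known to be removable. For \eqref{DRNE}, these methods use $\widetilde\cO(m\epsilon^{-2})$ evaluations per player, and we know of no better bound for nonsmooth monotone games in high dimension. Variance reduction \cite{AM} and the recent optimal higher-order methods \cite{ZhangH,ZhangX} need a smooth operator.

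\medskip\noindent\textbf{Distributionally Robust Optimization.} More is known for $n=1$. Carmon, Jambulapati, Jin and Sidford \cite{CJJS} showed that about $\epsilon^{-2/3}$ passes over the data are necessary and sufficient to minimize the largest of $m$ losses. The bound $\widetilde\cO(m\epsilon^{-2/3}+\epsilon^{-2})$ is due to Asi et al.\ \cite{Asi}. Carmon and Hausler \cite{CH} extended it to group and $f$-divergence ambiguity sets, and theirs is the closest earlier result. Savings are also possible when many losses are nearly maximal \cite{Gladin}. All these methods minimize an objective function, which a game does not have. For bilinear games, Karmarkar, O'Carroll and Sidford developed a primal-dual proximal scheme that needs $\widetilde\cO(\epsilon^{-2/3})$ subproblems and maintains a model of the matrix \cite{KOS1,KOS2}. Our epochs follow the same scaling. Table~\ref{tab} compares the bounds.

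\medskip\noindent\textbf{Distributionally Robust Nash Equilibrium (DRNE).} Existence in continuous games is treated in \cite{Liu}. Wasserstein models and their VI formulations appear in \cite{PFG,Wang}. Pantazis, Franci and Grammatico \cite{PFG} point out that ambiguity can destroy monotonicity, which also matters here (Remark~\ref{rem:mono}).

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Setting & Evaluations per player\\
\midrule
Descent-ascent \cite{AFJ} & games & $\mathrm{poly}(m)\,\epsilon^{-2}\log^2(1/\epsilon)$\\
Mirror descent \cite{NJLS,JNT} & games & $m\epsilon^{-2}\log m$\\
Ball acceleration \cite{CH} & $n=1$, $P_1=\Delta$ & $\epsilon^{-2}\log^2(m/\epsilon)+m\epsilon^{-2/3}\log^{11/3}(m/\epsilon)$\\
Theorem~\ref{th:rate}(a) & games, Assumptions~\ref{as:1}--\ref{as:2} & $\epsilon^{-2}+m\epsilon^{-2/3}\log^{2/3}m$\\
Theorem~\ref{th:rate}(b) & games, Assumption~\ref{as:1} & $\epsilon^{-2}+m\epsilon^{-1}\log^{1/2}m$\\
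Theorem~\ref{th:lower} (lower bound) & games, Assumptions~\ref{as:1}--\ref{as:2} & $\epsilon^{-2}+m\epsilon^{-2/3}$\\
\bottomrule
\end{tabular}
\caption{Complexity up to constants, with $\epsilon$ measured in units of $S$.}\label{tab}
\end{table}

\section{Variational Inequality Reformulation of DRNE}\label{sec:vi}
We use the formulation of \cite{AFJ}. Let $K=\prod_iK_i$, $P=\prod_iP_i$ and $Z=K\times P$. From now on $f_i(x)$ denotes the vector $[f_{ij}(x)]_{j=1}^m$, and $f(x)=[f_i(x)]_{i=1}^n$. For $z=(x,p)\in K\times\Delta^n$, set
\[
F(z)\triangleq\Big(\prod_{i=1}^n\sum_{j=1}^m p_{ij}\,\partial_{x_i}f_{ij}(x)\Big)\times\{-f(x)\}.
\]

\noindent\textbf{Gap Function.} Accuracy is measured by the Minty gap
\[
\Gap(z)\triangleq\sup_{y\in Z}\ \sup_{g\in F(y)}\ip{g,z-y}.
\]
It is convex, lower semicontinuous and nonnegative on $Z$. Hence $Z^*\triangleq\{z\in Z:\Gap(z)=0\}$ is convex and compact under the assumptions below. The proof of Theorem~\ref{th:as} shows that $Z^*$ is nonempty and that its points solve \eqref{DRNE}.

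\section{Preliminaries}\label{sec:pre}
\noindent\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean. We write $V(y,y')=\frac12\|y-y'\|^2$ for strategies and $V(q,q')=\sum_jq_j\log(q_j/q_j')$ for probability vectors. For $q\in\Delta$ and $u\in\mathbb R^m$, let $\Var_q(u)=\sum_jq_j(u_j-\ip{q,u})^2=\sum_{j<l}q_jq_l(u_j-u_l)^2$. Scalar functions act on vectors entrywise.

\begin{assumption}\label{as:1}
(i) The sets $K_i$ and $P_i\subseteq\Delta$ are nonempty, convex and compact, and $K_i$ has diameter at most $D_i>0$.
(ii) Each $f_{ij}$ is convex in $x_i$. An oracle call $(i,j,x)$ with $x\in K$ returns $f_{ij}(x)$ and a subgradient $g_{ij}(x)\in\partial_{x_i}f_{ij}(x)$ of norm at most $G_i>0$. Both are measurable in $x$.
(iii) $F$ is monotone on $K\times P$.
\end{assumption}

\begin{assumption}\label{as:2}
$F$ is monotone on $K\times\Delta^n$.
\end{assumption}

\begin{remark}\label{rem:mono}
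In \cite{AFJ}, the costs are assumed to form a monotone game, and monotonicity of $F$ is asserted as a consequence. This implication fails. Take $n=m=2$, $K_i=[-1,1]$, $P_i=\Delta$, $f_{11}=x_2$, $f_{12}=-x_2$ and $f_{21}=f_{22}=0$. All own subgradients vanish, yet $\Gap(x,p)=1+|p_{11}-p_{12}|\ge1$ everywhere. So the theorem of \cite{AFJ} also needs Assumption~\ref{as:1}(iii), which its proof uses.

Suppose that, in addition to Assumption~\ref{as:1}, the game $(f_{1j_1},\dots,f_{nj_n})$ is monotone for every choice of scenarios. This is how we read the hypothesis of \cite{AFJ}. Then Assumption~\ref{as:2} holds automatically whenever each $P_i$ has nonempty interior relative to $\Delta$ (Lemma~\ref{lem:structure}(c)). The simplex and the usual divergence and Wasserstein balls of positive radius are of this kind.
\end{remark}

Let $S\triangleq\sum_iG_iD_i$. Fix $x^0\in K$, $p^0\in P$ and $R\ge1$ such that $V(p_i,p_i^0)\le R$ for all $i$ and all $p_i\in P_i$. Choosing $p_i^0$ of maximum entropy always permits $R=\max\{1,\log m\}$. A scenario with $p^0_{ij}=0$ has weight zero throughout $P_i$. We discard such scenarios, so that $p^0_i>0$. Finally, define
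\[
h_i(x_i)\triangleq f_i(x_i,x^0_{-i}).
\]
Each entry of $h_i$ is $G_i$-Lipschitz, and evaluating $h_i$ takes $m$ calls.

The method uses the sparsification theorem of Batson, Spielman and Srivastava \cite[Theorem 1.1]{BSS}. We state it with their parameter $d=9$, for the graph with edge weights $q_jq_l$.

\begin{lemma}[\cite{BSS}]\label{lem:bss}
For every $q\in\Delta$ one can compute weights $w_{jl}\ge0$, $j<l$, at most $9m$ of them nonzero, such that
$\Var_q(u)\le\sum_{j<l}w_{jl}(u_j-u_l)^2\le4\Var_q(u)$ for all $u\in\mathbb R^m$.
\end{lemma}

\section{Proposed Method}\label{sec:alg}
Algorithm~\ref{alg}, \textbf{Predictive Gradient Descent-Ascent for DRNE (PGDA-DRNE)}, samples one scenario for each descent step. The ascent step uses a prediction of all $m$ costs, corrected by an occasional full evaluation. Both steps are pulled weakly toward past iterates. This pull keeps the monotonicity inequality between nearby iterates almost tight on average. In turn, \emph{differences} of scenario costs are almost affine along the trajectory, even without smoothness. We therefore linearize the differences on a sparse graph of scenario pairs and recover the costs by least squares.

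\medskip\noindent\textbf{Units.} Let $S_i=\max\{G_iD_i,S/n\}$, $S'=\sum_iS_i\le2S$ and $\omega_i=S_i/S'\ge1/(2n)$. Player $i$ works with the variable $x_i/D_i$ and the costs $f_{ij}/S_i$. We describe and analyze the method in these units, so $K_i$ has diameter at most $1$ and $\|g_{ij}\|\le1$. The pairing $\ip{g,z-z'}$ of the original problem becomes $S'\sum_i\omega_i\ip{g_i,z_i-z_i'}$, where $z_i=(x_i,p_i)$. The gap is always stated in the original units. Each auxiliary quantity below belongs to one player, whose index we omit.

\medskip\noindent\textbf{Anchors.} Let $B\ge4$ be even and $\beta=1/B$. Put $x^t=x^0$ for $t\le1$ and $p^t=p^0$ for $t\le0$. Define
\[
W^x_t(y)=\sum_{s\le t}\beta(1-\beta)^{t-s}V(y,x_i^s),\qquad
W^p_t(y)=\sum_{s\le t}\beta(1-\beta)^{t-s}V(y,p_i^s).
\]
Up to constants, these functions are stored as running averages of $x_i^s$ and $\log p_i^s$.

\medskip\noindent\textbf{Predictions.} The epochs are the sets $\{(k-1)B+1,\dots,kB\}$, $k\ge0$. Let $I=I(t)$ be the epoch before the one containing $t$, and let $L=B/2$. When an epoch begins, player $i$ builds a model as follows.
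\begin{enumerate}
\item Set $c=\beta\sum_{\tau\in I}x_i^\tau$ and $q=\beta\sum_{\tau\in I}p_i^\tau$, and evaluate $h_i(c)$. Let $I'\subseteq I$ consist of the $L$ indices with the smallest $\|x_i^\tau-c\|$.
\item Compute the weights $w$ of Lemma~\ref{lem:bss} for $q$. Lay them end to end and cut the result into $L$ equal lengths. This gives $w=w^1+\dots+w^L$, where the $w^b\ge0$ have equal total weight and at most $9m+L$ nonzero entries altogether.
\item Draw a uniformly random bijection $b\mapsto\tau_b$ from $\{1,\dots,L\}$ to $I'$. Whenever $w^b_{jl}>0$, call the oracle for scenarios $j$ and $l$ at $x^{\tau_b}$.
\end{enumerate}
These steps take at most $19m+B$ calls. At iteration $t$, set
\[
\ell_j^\tau=f_{ij}(x^\tau)+\ip{g_{ij}(x^\tau),x_i^t-x_i^\tau},\qquad
\rho_t=\Big(3\beta\sum_{\tau\in I}\|x_i^t-x_i^\tau\|^2\Big)^{1/2}.
\]
The prediction needs no further calls. It is the least-norm solution of
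\begin{equation}\label{eq:pred}
\min_{v:\ \|v-h_i(c)\|_\infty\le\rho_t}\ \sum_{b=1}^L\sum_{j<l}w^b_{jl}\big(v_j-v_l-\ell_j^{\tau_b}+\ell_l^{\tau_b}\big)^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Predictive Gradient Descent-Ascent for DRNE (PGDA-DRNE)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0,p^0,T,B$ and $\sigma>0$. Set $\lambda=1/\sqrt T$ and $\gamma=R/\sqrt T$.
\For{$t=1,\dots,T$}
\For{$i=1,\dots,n$}
\State If an epoch begins at $t$, build the model. Set $\pi_t=\beta+\sigma\rho_t^2$ and $\hat d^t=0$.
\If{$\pi_t\ge1$}
\State Evaluate $v^t=h_i(x_i^t)$.
\Else
\State Let $v^t$ solve \eqref{eq:pred}. With probability $\pi_t$, evaluate $h_i(x_i^t)$ and set
\Statex \hspace{6em}$u^t=h_i(x_i^t)-v^t,\quad d^t=\gamma\big(u^t-\ip{p_i^{t-1},u^t}\mathbf 1\big),\quad \hat d^t=-\log(\mathbf 1-d^t/\pi_t)$.
\EndIf
\State $p_i^t\gets\arg\min_{y\in P_i}\{-\ip{\gamma v^t+\hat d^t,y}+(1-\beta)V(y,p_i^{t-1})+\beta W^p_{t-1}(y)\}$.
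\State Draw $j\sim p_i^t$ and set $\hat g^t=g_{ij}(x^t)$.
\State $x_i^{t+1}\gets\arg\min_{y\in K_i}\{\lambda\ip{\hat g^t,y}+(1-\beta)V(y,x_i^t)+\beta W^x_t(y)\}$.
\EndFor
\EndFor
\State \textbf{Output:} $\bar z^T=\frac1T\sum_{t=1}^Tz^t$, where $z^t=(x^t,p^t)$.
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Anchored mirror steps appear in \cite{CJST,AM}, and anchors that average the past appear in \cite{Mal,GP}. Mirror descent with predictions is studied in \cite{RS}, and linear models of smooth losses are used in \cite{CJJS2}. The biased correction $\hat d^t$ follows high-probability bandit estimators \cite{AB,Neu}. To our knowledge, the predictor \eqref{eq:pred} and the bound on its error through monotonicity (Lemmas~\ref{lem:move} and \ref{lem:pred}) are new.

\subsection{Convergence Analysis}
All three theorems are proved in Appendix~\ref{app}.

\begin{theorem}[Convergence rate]\label{th:rate}
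Let Assumption~\ref{as:1} hold and let $T\ge1$. In each of the two cases below, Algorithm~\ref{alg} is well defined and
\[
\E[\Gap(\bar z^T)]\le\frac{14\,S}{\sqrt T}.
\]
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:2} hold. Let $B$ be the least even integer with $B\ge\max\{4,(T/R)^{2/3}\}$, and let $\sigma=\Lambda^2\gamma^2B$ for a sufficiently large absolute constant $\Lambda$. The expected total number of oracle calls is $\cO(nT+nmT^{1/3}R^{2/3})$. Hence the oracle complexity of expected gap $\epsilon\le S$ is
\[
\cO\Big(n\,(S/\epsilon)^2+nm\,(RS/\epsilon)^{2/3}\Big).
\]
\item[(b)] Without Assumption~\ref{as:2}, let $B$ be the least even integer with $B\ge\max\{4,(T/R)^{1/2}\}$, and let $\sigma=\max\{20R,64\gamma^2B\}$. The expected total number of calls is $\cO(nT+nm\sqrt{TR})$. Hence the oracle complexity is $\cO(n(S/\epsilon)^2+nm\sqrt R\,S/\epsilon)$.
\end{enumerate}
All hidden constants are absolute.
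\end{theorem}

\begin{remark}\label{rem:one}
For $n=1$, the proof gives the same bound for the duality gap $\max_{p\in P}\ip{p,f(\bar x^T)}-\min_{x\in K}\ip{\bar p^T,f(x)}$. If $P$ is the convex hull of $M$ group distributions, taking their mean as $p^0$ permits $R=\max\{1,\log M\}$. So even for one player, part (a) removes every factor $\log(1/\epsilon)$ from the oracle bound of \cite[Theorem 1]{CH}.
\end{remark}

The next result shows that (a) is optimal up to the factor $\log^{2/3}m$ in its second term. It is optimal up to a constant when $m\log^{2/3}m\le(S/\epsilon)^{4/3}$. The hard functions are adapted from \cite{NY,CJJS}. We carry them over to $n$ players and to the Minty gap, which can be smaller than the error in objective value.

\begin{theorem}[Lower bound]\label{th:lower}
Let $n,m\ge1$, $S=2n$ and $0<\epsilon\le S/50$. There is a dimension $n_0$ with the following property. Consider the games satisfying Assumptions~\ref{as:1} and \ref{as:2} in which $K_i$ is the unit ball of $\mathbb R^{n_0}$, $P_i=\Delta$ and $G_i=1$. If a randomized method returns $\bar z\in Z$ with $\E[\Gap(\bar z)]\le\epsilon$ on all these games, then on one of them its expected number of calls is
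\[
\Omega\big(n(S/\epsilon)^2+nm(S/\epsilon)^{2/3}\big).
\]
\end{theorem}

Doubling $T$ removes the need to fix a horizon and changes the cost only by a constant factor.

\begin{theorem}[Almost sure convergence]\label{th:as}
In either case of Theorem~\ref{th:rate}, let $\bar z_k=(\bar x_k,\bar p_k)$ be the output of a run with $T=2^k$, $k\ge1$.
\begin{enumerate}
\item[(i)] Almost surely, $\Gap(\bar z_k)\to0$ and $\mathrm{dist}(\bar z_k,Z^*)\to0$.
\item[(ii)] Suppose that run $k$ is applied instead to the costs $f_{ij}(x)+\frac{\theta_k}{2}\|x_i-x_i^0\|^2$ in the original units, with $\theta_k=k^22^{-k/2}$. Then $\bar x_k$ converges almost surely to the point of $\{x:(x,p)\in Z^*\text{ for some }p\}$ nearest to $x^0$.
\end{enumerate}
\end{theorem}

Part (ii) is the classical Tikhonov selection. It costs a factor $\log^2T$ in the gap bound.

\section{Application to Risk-Averse Games}\label{sec:example}
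Let $f_{ij}(x)=\phi_i(x)+\psi_{ij}(x_i)$, where the $\phi_i$ form a monotone convex game, the $\psi_{ij}$ are convex, and all own subgradients are bounded. An example is Cournot competition with linear demand and uncertain production costs. Assumption~\ref{as:2} holds, because the $\psi_{ij}$ contribute the operator of a convex-concave function. A player who minimizes the Conditional Value-at-Risk at level $\alpha$ has $P_i=\{p\in\Delta:p_j\le1/((1-\alpha)m)\}$. With uniform $p^0_i$ we may take $R=\max\{1,\log\frac1{1-\alpha}\}$. For fixed $\alpha$ and $m=(S/\epsilon)^{4/3}$, Theorem~\ref{th:rate} gives $\cO((S/\epsilon)^2)$ calls per player, whereas evaluating all scenarios at each step takes order $(S/\epsilon)^{10/3}$.

These results concern oracle calls, and we report no numerical experiments. The arithmetic for \eqref{eq:pred}, the projections and the sparsifier is not counted. Our value $\Lambda=2\cdot10^6$ is far from tuned. Also, when $P_i=\Delta$, monotonicity of $F$ forces $f_{ij}-f_{il}$ to be independent of $x_{-i}$ (Lemma~\ref{lem:structure}(a)). The test problem of \cite{AFJ} lacks this property, so neither analysis covers it. We leave open whether the factor $\log^{2/3}m$ is needed, and whether bound (a) holds under Assumption~\ref{as:1} alone.

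\begin{thebibliography}{99}\small
\bibitem{AM} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. \emph{COLT}, 2022.
\bibitem{AFJ} Z.~Alizadeh, A.~Farsi, and A.~Jalilzadeh. Distributionally robust Nash equilibria via variational inequalities. arXiv:2510.17024, 2025.
\bibitem{Asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.
\bibitem{AB} J.-Y.~Audibert and S.~Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 11, 2010.
\bibitem{BSS} J.~Batson, D.~A.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.
\bibitem{CH} Y.~Carmon and D.~Hausler. Distributionally robust optimization via ball oracle acceleration. \emph{NeurIPS}, 2022. arXiv:2203.13225.
\bibitem{CJJS} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021.
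\bibitem{CJJS2} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{SODA}, 2024.
\bibitem{CJST} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.
\bibitem{GP} B.~Gao and L.~Pavel. Second-order mirror descent: Convergence in games beyond averaging and discounting. arXiv:2111.09982, 2021.
\bibitem{Gladin} E.~Gladin, A.~Popova, and G.~Babinskii. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872, 2026.
\bibitem{Hoe} W.~Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.}, 22(4), 1951.
\bibitem{JNT} A.~Juditsky, A.~Nemirovski, and C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 1(1), 2011.
\bibitem{KOS1} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving zero-sum games with fewer matrix-vector products. \emph{FOCS}, 2025.
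\bibitem{KOS2} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
\bibitem{Liu} Y.~Liu, H.~Xu, S.-J.~S.~Yang, and J.~Zhang. Distributionally robust equilibrium for continuous games: Nash and Stackelberg models. \emph{European J. Oper. Res.}, 265(2), 2018.
\bibitem{Mal} Y.~Malitsky. Golden ratio algorithms for variational inequalities. \emph{Math. Program.}, 184, 2020.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19(4), 2009.
\bibitem{NY} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem{PFG} G.~Pantazis, B.~Franci, and S.~Grammatico. Data-driven Wasserstein distributionally robust generalized Nash equilibrium problems with heterogeneous uncertainty. arXiv:2312.03573.
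\bibitem{RS} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.
\bibitem{Wang} Z.~Wang, G.~Pantazis, S.~Grammatico, M.~M.~Zavlanos, and K.~H.~Johansson. Wasserstein distributionally robust Nash equilibrium seeking with heterogeneous data: A Lagrangian approach. arXiv:2511.14048, 2025.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{ZhangH} H.~Zhang, W.~Wu, C.~Zhang, C.~Fang, H.~Li, and Z.~Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
\bibitem{ZhangX} X.~Zhang, L.~Chen, L.~Pan, C.~Liu, J.~Yang, and J.~Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We begin with three consequences of monotonicity, stated in the original units. Write $g_p(x)=[\sum_jp_{ij}g_{ij}(x)]_{i=1}^n$ and $g(z)=(g_p(x),-f(x))\in F(z)$.

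\begin{lemma}\label{lem:structure}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(a)] For $x\in K$ and $p_i,p_i'\in P_i$, we have $\ip{p_i-p_i',f_i(x)}=\ip{p_i-p_i',h_i(x_i)}$. Under Assumption~\ref{as:2}, this holds for all $p_i,p_i'\in\Delta$.
\item[(b)] Let Assumption~\ref{as:2} hold, and let $z=(x,p)$ and $z'=(x',p')$ lie in $Z$. Put $\delta_{ij}=h_{ij}(x_i)-h_{ij}(x_i')-\ip{g_{ij}(x'),x_i-x_i'}$. Then
\[
\sum_{i}\sum_jp'_{ij}\big(\delta_{ij}-\min_l\delta_{il}\big)\le\ip{g(z)-g(z'),z-z'}.
\]
\item[(c)] If each $P_i$ has nonempty interior relative to $\Delta$ and every game $(f_{1j_1},\dots,f_{nj_n})$ is monotone, then Assumption~\ref{as:2} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity between $(x,p)$ and $(x',p')$ reads
\begin{equation}\label{eq:mono}
\ip{p-p',f(x)-f(x')}\le\ip{g_p(x)-g_{p'}(x'),x-x'}.
\end{equation}
Let $y^r=x'+\frac rN(x-x')$ for $0\le r\le N$, and define the linear function
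\[
A_N(p)=\frac1N\sum_{r=1}^N\ip{g_p(y^r),x-x'}-\ip{p,f(x)-f(x')}.
\]
Apply \eqref{eq:mono} to $(y^r,p)$ and $(y^{r-1},p')$ and sum over $r$. This gives $A_N(p)-A_N(p')\ge-\cO(1/N)$. Exchanging $p$ and $p'$ yields
\begin{equation}\label{eq:AN}
A_N(p)-A_N(p')\to0\qquad(N\to\infty)
\end{equation}
for $p,p'\in P$, and for $p,p'\in\Delta^n$ under Assumption~\ref{as:2}.

(a) Take $x'=(x_i,x^0_{-i})$, and let $p,p'$ differ only in block $i$. The left side of \eqref{eq:AN} then equals $-\ip{p_i-p_i',f_i(x)-h_i(x_i)}$ for every $N$.

(b) By (a),
\[
\ip{g(z)-g(z'),z-z'}=\ip{g_p(x),x-x'}-\sum_i\ip{p_i,h_i(x_i)-h_i(x_i')}+\sum_i\ip{p_i',\delta_i}.
\]
This identity holds for every $p'\in\Delta^n$, and its left side is nonnegative. Subtract the instance in which each $p_i'$ is a vertex minimizing $\ip{\cdot,\delta_i}$.

(c) By linearity, \eqref{eq:AN} extends to the affine hull of $P$, which contains $\Delta^n$. For $p\in\Delta^n$, the map $g_p$ is an average of monotone maps and hence monotone. So $\ip{g_p(y^r),x-x'}\le\ip{g_p(x),x-x'}$ and $\ip{g_{p'}(y^r),x-x'}\ge\ip{g_{p'}(x'),x-x'}$. The right side of \eqref{eq:mono} minus its left side is therefore at least $A_N(p)-A_N(p')$, which tends to zero. The argument allows any choice of subgradients at $x$ and $x'$ when $x\ne x'$, and \eqref{eq:mono} is trivial when $x=x'$.
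\end{proof}

Until the end of the proof of Theorem~\ref{th:rate}, we use the units of Section~\ref{sec:alg}. In these units, the sums over players in Lemma~\ref{lem:structure}(b) carry the weights $\omega_i$. In both cases of the theorem, $\sigma\ge\Lambda^2\gamma^2B$ with $\Lambda\ge8$, where we take $\Lambda=8$ in case (b). Hence
\begin{equation}\label{eq:pi}
\pi_t\ge2\sqrt{\beta\sigma}\,\rho_t\ge2\Lambda\gamma\rho_t,\qquad \pi_t\ge\sigma\rho_t^2\ge\Lambda^2\gamma^2B\rho_t^2.
\end{equation}
Let $\varsigma^2=\beta\sum_{\tau\in I}\|x_i^\tau-c\|^2$. Then $\|x_i^\tau-c\|\le\sqrt2\varsigma$ for $\tau\in I'$, and $\rho_t^2=3(\|x_i^t-c\|^2+\varsigma^2)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:radius}
\|x_i^t-c\|+\|x_i^\tau-c\|\le\rho_t\qquad(\tau\in I').
\end{equation}
In particular, $h_i(x_i^t)$ is feasible in \eqref{eq:pred}. Define $u^t$ and $d^t$ at every iteration by the formulas in Algorithm~\ref{alg}, whether or not they are computed. Both vanish if $\pi_t\ge1$. By \eqref{eq:pi},
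\begin{equation}\label{eq:small}
\|u^t\|_\infty\le2\rho_t,\qquad\|d^t\|_\infty\le4\gamma\rho_t\le\pi_t/4,
\end{equation}
so $\hat d^t$ is well defined. Every $p_i^t$ is positive, because $P_i$ contains a positive vector and the entropy has infinite slope at zero.

\begin{definition}[Regret, movement and stochastic errors]
For player $i$, $1\le t\le T$ and $z\in Z$, let $g^t=\sum_jp^t_{ij}g_{ij}(x^t)$ and
\begin{gather*}
r_t(z)=\ip{g^t,x_i^t-x_i}+\ip{h_i(x_i^t),p_i-p_i^t},\\
M_t=\frac\beta\lambda W^x_t(x_i^{t+1})+\frac\beta\gamma W^p_{t-1}(p_i^t),\qquad
E_t=\frac{5\gamma}{\pi_t}\Var_{p_i^{t-1}}(u^t).
\end{gather*}
For a quantity $X$ with value $X^{(i)}$ for player $i$, write $\Ew[X]=\sum_i\omega_i\E[X^{(i)}]$. Set $\mathcal M=\Ew\sum_{t=1}^TM_t$ and $\mathcal E=\Ew\sum_{t=1}^TE_t$.
\end{definition}

By Lemma~\ref{lem:structure}(a), $r_t(z)$ is the contribution of player $i$ to $\ip{g(z^t),z^t-z}$. By \eqref{eq:pi} and \eqref{eq:small},
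\begin{equation}\label{eq:crude}
0\le E_t\le20\gamma/\sigma.
\end{equation}
The next lemma bounds the regret on an interval for all comparators at once. We will apply it to comparators that depend on the run.

\begin{lemma}\label{lem:regret}
Fix a player and an interval $J\subseteq\{1,\dots,T\}$ with first element $a$. There is an integrable random variable $\Xi_J$ with $\E[\Xi_J]\le\frac32\lambda|J|+\sum_{t\in J}\E[E_t]$ such that, for all $z\in Z$,
\[
\sum_{t\in J}\big(r_t(z)+M_t\big)\le\Psi_a(z)+\Xi_J,
\]
where
\[
\Psi_a(z)\triangleq\frac{2V(x_i,x_i^a)+W^x_a(x_i)}\lambda+\frac{2V(p_i,p_i^{a-1})+W^p_{a-1}(p_i)}\gamma .
\]
\end{lemma}

\begin{proof}
Both updates have the form $y^{s+1}=\arg\min_y\{\ip{\xi,y}+(1-\beta)V(y,y^s)+\beta W_s(y)\}$. The weights of the divergences sum to one. By first-order optimality, the objective at any feasible $y$ therefore exceeds its minimum by at least $V(y,y^{s+1})$. Put $\Phi_s=(1-\beta)V(\cdot,y^s)+W_s\ge0$. Since $W_{s+1}=(1-\beta)W_s+\beta V(\cdot,y^{s+1})$, we have
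\[
\Phi_s-\Phi_{s+1}=(1-\beta)V(\cdot,y^s)+\beta W_s-V(\cdot,y^{s+1}).
\]
Using $1-\beta\ge\frac12$, we obtain
\begin{equation}\label{eq:step}
\ip{\xi,y^{s+1}-y}+\beta W_s(y^{s+1})\le\Phi_s(y)-\Phi_{s+1}(y)-\tfrac12V(y^{s+1},y^s).
\end{equation}

\emph{Descent step.} We have $\lambda\ip{\hat g^t,x_i^t-x_i^{t+1}}-\frac14\|x_i^t-x_i^{t+1}\|^2\le\lambda^2$. Summing \eqref{eq:step} gives
\[
\sum_{t\in J}\big(\lambda\ip{\hat g^t,x_i^t-x_i}+\beta W^x_t(x_i^{t+1})\big)\le V(x_i,x_i^a)+W^x_a(x_i)+\lambda^2|J|.
\]
The vectors $\zeta^t=g^t-\hat g^t$ are martingale differences with $\E\|\zeta^t\|^2\le1$. By Young's inequality,
\[
\lambda\sum_{t\in J}\ip{\zeta^t,x_i^t-x_i}\le V(x_i,x_i^a)+\lambda\sum_{t\in J}\ip{\zeta^t,x_i^t-x_i^a}+\frac{\lambda^2}2\Big\|\sum_{t\in J}\zeta^t\Big\|^2.
\]
The last two terms do not depend on $z$, and their sum has mean at most $\lambda^2|J|/2$. Add the two displays and divide by $\lambda$. This gives the strategy part of the claim, with a remainder of mean at most $\frac32\lambda|J|$.

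\emph{Ascent step.} The vectors $\gamma h_i(x_i^t)$ and $\gamma v^t+d^t$ differ by a multiple of $\mathbf 1$. Hence
\[
\gamma\ip{h_i(x_i^t),p_i-p_i^t}=\ip{\gamma v^t+\hat d^t,p_i-p_i^t}+\ip{d^t-\hat d^t,p_i}+\ip{\hat d^t-d^t,p_i^t}.
\]
Bound the first term by \eqref{eq:step}. For the other two, the Gibbs inequality $\ip{\xi,y}\le V(y,y')+\log\ip{y',\exp\xi}$ gives
\begin{align*}
\sum_{t\in J}\ip{d^t-\hat d^t,p_i}&\le V(p_i,p_i^{a-1})+X,& X&\triangleq\log\Big\langle p_i^{a-1},\exp\sum_{t\in J}(d^t-\hat d^t)\Big\rangle,\\
\ip{\hat d^t-d^t,p_i^t}&\le\tfrac12V(p_i^t,p_i^{t-1})+Y_t,& Y_t&\triangleq\tfrac12\log\big\langle p_i^{t-1},\exp(2\hat d^t-2d^t)\big\rangle.
\end{align*}
Summing and dividing by $\gamma$ gives the weight part of the claim, with remainder $(X+\sum_{t\in J}Y_t)/\gamma$.

It remains to bound the mean of this remainder. Let $\E_t$ denote expectation over the player's coin at time $t$, given everything drawn before it. If $\pi_t\ge1$, then $d^t=\hat d^t=0$. Otherwise,
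\[
\E_t\exp(d^t_j-\hat d^t_j)=\exp(d_j^t)(1-d_j^t)\le1.
\]
Successive conditioning and Jensen's inequality give $\E[X]\le0$. Next, $(1-s)^{-2}\le1+2s+5s^2$ for $|s|\le\frac14$. With \eqref{eq:small}, this gives
\[
\E_t\exp(2\hat d_j^t-2d_j^t)\le\exp(-2d_j^t)\Big(1+2d_j^t+\frac{5(d_j^t)^2}{\pi_t}\Big)\le1+\frac{10(d_j^t)^2}{\pi_t}.
\]
Thus $\E_t[Y_t]\le5\sum_jp^{t-1}_{ij}(d_j^t)^2/\pi_t=\gamma E_t$.
\end{proof}

We now show that nearby iterates are close and almost attain equality in the monotonicity inequality. Let $H(y,y')=\sum_j(y_j^{1/2}-{y'_j}^{1/2})^2$ be the squared Hellinger distance. It is symmetric, convex in each argument and at most $V(y,y')$. Define
\[
H_t=H(p_i^{t-1},q)+\beta\sum_{\tau\in I(t)}H(p_i^\tau,q),\qquad
\Gamma_{t\tau}=\sum_i\omega_i\big(r^{(i)}_t(z^\tau)+r^{(i)}_\tau(z^t)\big),
\]
where $q$ belongs to the model in use at time $t$. For $1\le\tau,t\le T$, the number $\Gamma_{t\tau}$ is the weighted pairing of $g(z^t)-g(z^\tau)$ with $z^t-z^\tau$. So $\Gamma_{t\tau}\ge0$.

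\begin{lemma}\label{lem:move}
We have $\Ew\sum_{t=1}^T\rho_t^2\le384\lambda B\mathcal M$ and $\Ew\sum_{t=1}^TH_t\le192\gamma B\mathcal M$. Moreover,
\[
\beta\,\E\sum_{t=B+1}^T\ \sum_{\tau\in I(t)}\Gamma_{t\tau}\le320\mathcal M+14\sqrt T+9\mathcal E.
\]
\end{lemma}

\begin{proof}
Write $N^x_t=W^x_{t-1}(x_i^t)$ and $N^p_t=W^p_{t-1}(p_i^t)$. Both vanish for $t\le0$, and $N^x_1=0$. Therefore
\begin{equation}\label{eq:N}
\Ew\sum_{t=1}^T\big(N_t^x/\lambda+N_t^p/\gamma\big)\le B\mathcal M.
\end{equation}
Since $(1-\beta)^{3B}\ge1/64$, each of the sequences $y^t=x_i^t$ and $y^t=p_i^t$ satisfies
\begin{equation}\label{eq:window}
\sum_{s=t-3B}^tV(y^t,y^s)\le64BN_t,\qquad W_a(y^t)\le64N_t\quad(t-3B\le a\le t).
\end{equation}
For the second inequality, use $W_{t-1}\ge(1-\beta)^{t-1-a}W_a$ when $a<t$, and $W_t(y^t)=(1-\beta)N_t$ when $a=t$.

Every $\tau\in I(t)$ satisfies $0<t-\tau<2B$. So \eqref{eq:window} gives $\rho_t^2\le384N_t^x$. By convexity and symmetry of $H$, it also gives
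\[
H_t\le\beta\sum_{\tau\in I}V(p_i^{t-1},p_i^\tau)+2\beta^2\sum_{s,\tau\in I,\ s<\tau}V(p_i^\tau,p_i^s)\le64N^p_{t-1}+128\beta\sum_{\tau\in I}N^p_\tau.
\]
Each $\tau$ belongs to $I(t)$ for at most $B$ values of $t$. The first two claims now follow from \eqref{eq:N}.

For the third, consider the windows $J_a=\{a,\dots,a+3B-1\}\cap\{1,\dots,T\}$, $a\in\mathbb Z$. The initial history is constant, so $\Psi_a=\Psi_1$ for $a\le1$. For each nonempty window, apply Lemma~\ref{lem:regret} with $z=z^s$ for every $s\in J_a$, and drop $M_t\ge0$:
\[
\E\sum_{\tau,t\in J_a,\ \tau<t}\Gamma_{t\tau}=\Ew\sum_{s\in J_a}\sum_{t\in J_a}r_t(z^s)
\le\Ew\sum_{s\in J_a}\Psi_a(z^s)+3B\,\Ew\sum_{t\in J_a}\big(\tfrac32\lambda+E_t\big).
\]
Sum over $a$. All terms on the left are nonnegative, and each pair with $0<t-\tau<2B$ occurs at least $B$ times. Each index lies in $3B$ windows. For fixed $s$, \eqref{eq:window} gives
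\[
\sum_{a=s-3B+1}^s\Psi_a(z^s)\le(2\cdot64+3\cdot64)B\big(N_s^x/\lambda+N_s^p/\gamma\big).
\]
By \eqref{eq:N}, the right sides therefore sum to at most $320B^2\mathcal M+9B^2(\frac32\sqrt T+\mathcal E)$. Divide by $B^2$.
\end{proof}

To analyze the prediction, we use Hoeffding's variance formula for random permutations \cite{Hoe}. For an $L\times L$ array $A$ of vectors and a uniformly random bijection $b\mapsto\tau_b$, put
\[
\dev(A)=\sum_bA_{b\tau_b}-\frac1L\sum_{b,\tau}A_{b\tau}.
\]
Let $A^\circ$ be the orthogonal projection of $A$ onto the arrays with zero row and column sums. For a fixed array and $L\ge2$, the formula applied to each coordinate gives
\begin{equation}\label{eq:hoeffding}
\E\|\dev(A)\|^2=\frac1{L-1}\sum_{b,\tau}\|A^\circ_{b\tau}\|^2\le\frac{L^2}{L-1}\max_{b,\tau}\|A_{b\tau}\|^2.
\end{equation}
If $A_{b\tau}$ depends only on $b$, or only on $\tau$, then $\dev(A)=0$ for every bijection.

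\begin{lemma}\label{lem:pred}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and fix a player and $t>B$. For $\tau\in I=I(t)$, put
\[
\delta^\tau_j=h_{ij}(x_i^t)-h_{ij}(x_i^\tau)-\ip{g_{ij}(x^\tau),x_i^t-x_i^\tau},\qquad\tilde\delta_j^\tau=\delta_j^\tau-\min_l\delta_l^\tau\ge0.
\]
There is a random variable $U_t\ge0$ with $\E[U_t^2]\le576\beta$ such that
\[
\Var_{p_i^{t-1}}(u^t)\le8\rho_t^2U_t+128\rho_t\,\beta\sum_{\tau\in I}\ip{p_i^\tau,\tilde\delta^\tau}+512\rho_t^2H_t.
\]
\end{lemma}

\begin{proof}
The variable $U_t$ is defined in Step 2 and depends only on the model. If $\pi_t\ge1$, then $u^t=0$ and the inequality is trivial. So suppose that $v^t$ solves \eqref{eq:pred}.

\emph{Step 1: least squares.} Problem \eqref{eq:pred} projects the data $(\ell_j^{\tau_b}-\ell_l^{\tau_b})$, in a weighted Euclidean norm, onto the convex set of differences $(v_j-v_l)$ of feasible vectors. The differences of $h_i(x_i^t)$ lie in this set. They are thus no farther from the projection than from the data. By Lemma~\ref{lem:structure}(a),
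\[
h_{ij}(x_i^t)-h_{il}(x_i^t)-\ell_j^\tau+\ell_l^\tau=\tilde\delta_j^\tau-\tilde\delta_l^\tau.
\]
For $\tau\in I'$, \eqref{eq:radius} gives $|\delta_j^\tau|\le2\rho_t$, so $0\le\tilde\delta_j^\tau\le4\rho_t$ and $(\tilde\delta_j^\tau-\tilde\delta_l^\tau)^2\le4\rho_t(\tilde\delta_j^\tau+\tilde\delta_l^\tau)$. Let $\mu^b_j$ be the weighted degree of vertex $j$ in $w^b$. With Lemma~\ref{lem:bss}, we get
\begin{equation}\label{eq:ls}
\Var_q(u^t)\le\sum_{j<l}w_{jl}(u^t_j-u^t_l)^2\le\sum_b\sum_{j<l}w^b_{jl}(\tilde\delta_j^{\tau_b}-\tilde\delta_l^{\tau_b})^2\le4\rho_t\sum_b\ip{\mu^b,\tilde\delta^{\tau_b}}.
\end{equation}
Testing Lemma~\ref{lem:bss} on coordinate vectors shows that $\sum_b\mu^b\le4q$ entrywise. The norms $\|\mu^b\|_1$ are all equal, and hence at most $4/L$.

\emph{Step 2: averaging over the bijection.} The point $x_i^t$ depends on the bijection, so \eqref{eq:hoeffding} does not apply directly to $A_{b\tau}=\ip{\mu^b,\tilde\delta^\tau}$. We decompose
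\[
\tilde\delta_j^\tau=\big(h_{ij}(x_i^t)-h_{ij}(c)\big)-\min_l\delta_l^\tau+\alpha_j^\tau-\ip{g_{ij}(x^\tau),x_i^t-c},
\]
where $\alpha_j^\tau=h_{ij}(c)-h_{ij}(x_i^\tau)-\ip{g_{ij}(x^\tau),c-x_i^\tau}$. The first term contributes an array that depends only on $b$. The second contributes one that depends only on $\tau$, because the $\|\mu^b\|_1$ are equal. Neither affects $\dev(A)$.

Let $\varrho=\max_{\tau\in I'}\|x_i^\tau-c\|$, so that $|\alpha^\tau_j|\le2\varrho$ on $I'$. Define
\[
A'_{b\tau}=\ip{\mu^b,\alpha^\tau}/\varrho,\qquad A''_{b\tau}=\sum_j\mu_j^bg_{ij}(x^\tau),\qquad U_t=|\dev(A')|+\|\dev(A'')\|,
\]
with $A'=0$ if $\varrho=0$. Then, by \eqref{eq:radius},
\[
\dev(A)=\varrho\,\dev(A')-\ip{\dev(A''),x_i^t-c}\le\rho_tU_t.
\]
The arrays $A'$ and $A''$ are determined before the bijection is drawn. Their entries have norm at most $8/L$ and $4/L$, respectively. So \eqref{eq:hoeffding} gives $\E[U_t^2]\le144/(L-1)\le576\beta$. Using $\sum_b\mu^b\le4q$ and $1/L=2\beta$, we conclude that
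\begin{equation}\label{eq:perm}
\sum_b\ip{\mu^b,\tilde\delta^{\tau_b}}\le\rho_tU_t+8\beta\sum_{\tau\in I'}\ip{q,\tilde\delta^\tau}.
\end{equation}

\emph{Step 3: changing weights.} For $y,y'\in\Delta$ we have $y_j\le2y'_j+2(y_j^{1/2}-{y'_j}^{1/2})^2$. Hence $\ip{y,\xi}\le2\ip{y',\xi}+2\|\xi\|_\infty H(y,y')$ for every $\xi\ge0$. Apply this to $\xi=\tilde\delta^\tau$ with $\tau\in I'$, and to $\xi=(u^t-\ip{q,u^t}\mathbf 1)^2$:
\begin{align*}
\ip{q,\tilde\delta^\tau}&\le2\ip{p_i^\tau,\tilde\delta^\tau}+8\rho_tH(p_i^\tau,q),\\
\Var_{p_i^{t-1}}(u^t)&\le2\Var_q(u^t)+32\rho_t^2H(p_i^{t-1},q).
\end{align*}
Combine these with \eqref{eq:ls} and \eqref{eq:perm}, and extend the sums of nonnegative terms from $I'$ to $I$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:rate}.}
Let $\mathcal R=\max_{z\in Z}\sum_i\omega_i\sum_{t=1}^Tr^{(i)}_t(z)$. In the original units, monotonicity gives $\ip{g,z^t-z}\le\ip{g(z^t),z^t-z}$ for all $g\in F(z)$. Hence
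\begin{equation}\label{eq:gapR}
0\le\Gap(\bar z^T)\le S'\mathcal R/T.
\end{equation}
Apply Lemma~\ref{lem:regret} with $J=\{1,\dots,T\}$. Since $\Psi_1\le\frac3{2\lambda}+\frac{3R}\gamma=\frac92\sqrt T$, we get
\begin{equation}\label{eq:global}
\E[\mathcal R]+\mathcal M\le6\sqrt T+\mathcal E.
\end{equation}
Both terms on the left are nonnegative, and $\mathcal E$ is finite by \eqref{eq:crude}. We claim that $\mathcal E\le\sqrt T$.

In case (b), this follows from \eqref{eq:crude} and $\sigma\ge20R$.

In case (a), \eqref{eq:crude} bounds the contribution of the iterations $t\le B$ by $20\gamma B/\sigma\le20\sqrt T/\Lambda^2$. For $t>B$, Lemma~\ref{lem:pred}, \eqref{eq:pi} and $\Lambda\ge8$ give
\[
E_t\le\frac{320}\Lambda\Big(\rho_tU_t+\beta\sum_{\tau\in I(t)}\ip{p_i^\tau,\tilde\delta^\tau}+\frac{H_t}{\gamma B}\Big).
\]
We sum over $t>B$, apply $\Ew$, and bound the three terms in parentheses by Lemma~\ref{lem:move}.
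\begin{itemize}
\item Since $\rho_tU_t\le\rho_t^2/(2\lambda B)+\lambda BU_t^2/2$, the first contributes at most $192\mathcal M+288\sqrt T$.
\item By Lemma~\ref{lem:structure}(b), the $\omega$-weighted sum of $\ip{p_i^\tau,\tilde\delta^\tau}$ over players is at most $\Gamma_{t\tau}$. So the second contributes at most $320\mathcal M+14\sqrt T+9\mathcal E$.
\item The third contributes at most $192\mathcal M$.
\end{itemize}
Add the iterations $t\le B$ and use $\mathcal M\le6\sqrt T+\mathcal E$:
\[
\mathcal E\le\frac{320}\Lambda\big(303\sqrt T+704\mathcal M+9\mathcal E\big)\le\frac{320}\Lambda\big(4527\sqrt T+713\mathcal E\big).
\]
For $\Lambda\ge2\cdot10^6$, the right side is at most $\frac34\sqrt T+\frac14\mathcal E$. This proves the claim.

Now \eqref{eq:global} gives $\E[\mathcal R]\le7\sqrt T$ and $\mathcal M\le7\sqrt T$. The gap bound follows from \eqref{eq:gapR} and $S'\le2S$. When $n=1$, convexity gives $r_t(z)\ge\ip{p,f(x^t)}-\ip{p^t,f(x)}$. So $S'\mathcal R/T$ also bounds the duality gap, as stated in Remark~\ref{rem:one}.

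It remains to count calls. Each player uses $T$ calls for descent steps and at most $\lceil T/B\rceil(19m+B)$ calls for models. Its full evaluations take at most $m\,\E\sum_t\pi_t$ calls in expectation. By Lemma~\ref{lem:move}, $\Ew\sum_t\pi_t\le T/B+2688\,\sigma B$. Since $\omega_i\ge1/(2n)$, the expected total is
\[
\cO\big(n(T+B)+nm(1+T/B+\sigma B)\big).
\]
Suppose that $T\ge R$, so that $B=\cO(T)$. In case (a), both $T/B$ and $\sigma B=\Lambda^2R^2B^2/T$ are $\cO(T^{1/3}R^{2/3})$. In case (b), both $T/B$ and $\sigma B$ are $\cO(\sqrt{TR})$. If instead $T<R$, then $B=4$ and each iteration takes $\cO(m)$ calls per player. The total $\cO(nmT)$ is then within both stated bounds. Taking $T=\lceil(14S/\epsilon)^2\rceil$ completes the proof. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
We use one random family of games for each term, with the random rotation argument of \cite{WS}. In family A, put $(\kappa,m')=(\frac12,1)$. In family B, put $(\kappa,m')=(\frac32,m)$. Let
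\[
N=\big\lfloor(S/(50\epsilon))^{1/\kappa}\big\rfloor\ge1,\qquad\alpha=N^{-3/2}/32,\qquad Q=nNm'/800.
\]
It suffices to show, for each family, that a method with at most $Q$ expected calls on every instance has expected gap greater than $\epsilon$ on some instance.

\emph{The games.} Independently for each player, draw a uniformly random orthonormal system $e_1,\dots,e_N$ in $\mathbb R^{n_0}$. In family A, set
\[
a_l(y)=-\ip{e_l,y}-3\alpha l,\qquad f_{ij}(x)=\max_{1\le l\le N}a_l(x_i)\quad\text{for all }j.
\]
In family B, also draw independent uniform labels $j_1,\dots,j_N\in\{1,\dots,m\}$, and set
\[
a_l(y)=\tfrac12\big(\ip{e_{l-1},y}-\ip{e_l,y}\big)-3\alpha,\qquad f_{ij}(x)=\max\Big\{0,\max_{l:\,j_l=j}a_l(x_i)\Big\},
\]
where $\ip{e_0,y}$ stands for the constant $N^{-1/2}$. The oracle returns the gradient of the first active piece. The costs are convex, $1$-Lipschitz and independent of $x_{-i}$, so both assumptions hold.

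\emph{Large gap.} For player $i$, let $\varphi=\max_jf_{ij}$ and $y^*=N^{-1/2}\sum_le_l$. Suppose that the output satisfies $|\ip{e_N,\bar x_i}|\le\alpha$, and let $y=(\bar x_i+y^*)/2$. In family A, $\varphi(y^*)\le-N^{-1/2}$ and $\varphi(y)\ge a_N(y)\ge-\frac12N^{-1/2}-4\alpha N$. In family B, $\varphi(y^*)=0$ and $\varphi(y)\ge\frac1N\sum_la_l(y)\ge\frac14N^{-3/2}-4\alpha$. In both, $\varphi(y)-\varphi(y^*)\ge N^{-\kappa}/8$.

In the definition of the gap, test block $i$ at $y$ and at the vertex of a scenario $j$ attaining $\varphi(y)$. The weight part of the pairing is nonnegative. The strategy part is
\[
\ip{g_{ij}(y),\bar x_i-y}=\ip{g_{ij}(y),y-y^*}\ge\varphi(y)-\varphi(y^*).
\]
Any other block can be tested at its own output and then contributes zero. So $\Gap(\bar z)$ is at least $N^{-\kappa}/8$ times the number of players with $|\ip{e_N,\bar x_i}|\le\alpha$.

\emph{A simulated run.} Keep a counter $k_i$ for each player, initially $0$. On a call $(i,j,x)$, increase $k_i$ by one if $k_i<N$ and piece $k_i+1$ occurs in $f_{ij}$. Then answer with the pieces $a_l$, $l>k_i$, deleted. If the method asks for more than $10Q$ calls, stop it and output a fixed point.

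Given the simulated history, each $e_l$ with $l>k_i$ is uniform on the unit sphere of a subspace of dimension at least $n_0-N$. By Chebyshev's inequality, the next query or the output has $|\ip{e_l,x_i}|>\alpha$ with probability at most $1/(\alpha^2(n_0-N))$. For large $n_0$, a union bound shows that with probability at least $9/10$ this never happens. On that event, at each call, all pieces with $l\ge k_i+2$ are strictly inactive, where $k_i$ is the counter before the call. Indeed, they lie below $a_{k_i+1}$ in family A and below $0$ in family B. So the simulated and true runs agree until the simulation stops.

\emph{Counting.} In family A, $\sum_ik_i\le10Q$. In family B, the label $j_{k_i+1}$ is conditionally uniform on the scenarios of player $i$ not tried since the last increase of $k_i$. A call preceded by at most $m/2$ such trials increases the counter with probability at most $2/m$. At most $20Q/m$ increases are preceded by more trials. In both families, therefore, $\E\sum_ik_i\le40Q/m'=nN/20$.

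By Markov's inequality, with probability at least $9/10$ at least $n/2$ players end with $k_i<N$. The true run uses at most $10Q$ calls with probability at least $9/10$. All three events hold with probability at least $7/10$, so
\[
\E[\Gap(\bar z)]\ge\frac7{10}\cdot\frac n2\cdot\frac{N^{-\kappa}}8>\frac S{50}N^{-\kappa}\ge\epsilon.
\]
This is an average over the family, so some instance has expected gap greater than $\epsilon$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{th:as}.}
We work in the original units.

(i) Theorem~\ref{th:rate} gives $\sum_k\E[\Gap(\bar z_k)]<\infty$, so $\Gap(\bar z_k)\to0$ almost surely. By lower semicontinuity, every cluster point lies in $Z^*$. Since $Z$ is compact, $Z^*$ is nonempty and $\mathrm{dist}(\bar z_k,Z^*)\to0$.

We check that every $(x^*,p^*)\in Z^*$ solves \eqref{DRNE}. Test points that differ from it only in $p_i$ show that $p_i^*$ maximizes $\ip{\cdot,f_i(x^*)}$ over $P_i$. Next, let $\varphi=\ip{p_i^*,f_i(\cdot,x^*_{-i})}$ and $x_i\in K_i$. Test the point that differs only in having $y=x_i^*+s(x_i-x_i^*)$ in place of $x_i^*$, where $0<s<1$. This gives a subgradient $g$ of $\varphi$ at $y$ with $\ip{g,x_i-x_i^*}\ge0$, so $\varphi(x_i)\ge\varphi(y)$. Letting $s\to0$ shows that $x_i^*$ minimizes $\varphi$. Thus $(x_i^*,p_i^*)$ is a saddle point of the problem of player $i$.

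(ii) The regularized games satisfy the same assumptions, with constants $G_i+\theta_kD_i$ that are bounded in $k$. Let $\Gap_k$ be their gap functions. At a test point $(x,p)$, the regularizer adds $\theta_k\ip{x-x^0,\bar x_k-x}$ to the pairing. Theorem~\ref{th:rate} gives $\E[\Gap_k(\bar z_k)]/\theta_k=\cO(k^{-2})$, so $\Gap_k(\bar z_k)/\theta_k\to0$ almost surely. On this event,
\[
\Gap(\bar z_k)\le\Gap_k(\bar z_k)+\theta_k\sum_iD_i^2\to0,
\]
and all cluster points of $\bar z_k$ lie in $Z^*$.

Let $z^\dagger=(x^\dagger,p^\dagger)\in Z^*$ minimize $\|x-x^0\|$. Its strategy part is unique, since $Z^*$ is convex. At $y=(\bar z_k+z^\dagger)/2$ we have $\ip{g(y),\bar z_k-y}=-\ip{g(y),z^\dagger-y}\ge0$. Testing $\Gap_k$ at $y$ therefore gives
\[
\Gap_k(\bar z_k)\ge\frac{\theta_k}4\big(\|\bar x_k-x^0\|^2-\|x^\dagger-x^0\|^2\big).
\]
So every cluster point of $\bar x_k$ is at least as close to $x^0$ as $x^\dagger$ is, and must equal $x^\dagger$. \hfill$\square$

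\end{document}
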